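# The Population Size at Which Truncation Selection Optimizes Order Statistics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When fitness is noisy and has smooth distributions, truncation selection is known to drive an infinite population to the genome with the best order statistic. We prove a finite-population version for arbitrary distributions, assuming selection without mutation or crossover and a margin $\Delta$ between the best genomes and the rest. A two-genome problem, "OneUp", is exactly the hardest problem at each margin. We determine the worst-case number $K$ of survivors needed, including its leading constant, as $\Delta\to0$ with the surviving fraction $\theta$ and the failure probability $\delta$ fixed. For complete takeover from an initial share $w\le1/2$, this number is asymptotic to
$$\max\left\{\frac{2(1-\theta)\ln(1/\Delta)}{\Delta^2},\ \frac{v\ln(1/\delta)}{2w\Delta}\right\},$$
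where $v$ is an explicit function of $\theta$. Above this threshold, $O(\Delta^{-1}\ln K)$ generations suffice. Below it, for $K\ge1/\Delta$, even $\exp(\Delta^{-c})$ generations do not give the same reliability. We also find the threshold for partial takeover.

**Categories and Subject Descriptors:** F.2.m [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**General Terms:** Theory

**Keywords:** Noisy fitness, truncation selection, population sizing, takeover time

## 1. INTRODUCTION

When repeated evaluations of a genome give different scores, the selection rule decides what it means for one genome to be better than another. Goschin, Littman and Ackley [6] made this precise for truncation selection, which keeps the top $\theta$ fraction of each generation. Their Theorem 4.2 shows that the population converges to the genome with the largest $(1-\theta)$-quantile of fitness. A user can therefore express an attitude toward risk through $\theta$.

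To act on this advice, the user must also choose a population size and a number of generations. The theorem supplies neither. It concerns an infinite population, states no rate, and requires continuous densities with a common support. Its authors name finite populations, rates and weaker distributional assumptions as directions for further work.

A finite population introduces two difficulties. The familiar one is that a good genome can be lost by chance while it is rare. The other is that the cutoff for survival is an empirical quantile, so it fluctuates. Each fluctuation affects all individuals at once, and fluctuations in both directions can favor an inferior genome. Their effect then accumulates over the generations.

In this paper, we extend the truncation theorem to finite populations and arbitrary fitness distributions, with explicit bounds. As in [6], we analyze selection alone. Our one assumption on the distributions is a positive margin at the truncation quantile, which the hypotheses of [6] imply. Our main result, Theorem 4.4, gives the worst-case population size up to a factor $1+o(1)$ as the margin tends to zero, for fixed $\theta$ and fixed failure probability. It has one term for each of the two difficulties.

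Section 2 defines the algorithm and the margin. Section 3 presents OneUp. Section 4 contains the finite population analysis, and Section 5 works out its consequences in several settings. Section 6 discusses earlier work.

## 2. THE SELECTION MECHANISM

Let $N>K\ge1$ and $\theta=K/N$. A generation begins with $K$ *parents*. They are placed in uniformly random order and copied round-robin to produce $N$ offspring. Each offspring receives an independent score from the fitness distribution of its genome, and the $K$ highest scorers become the next parents. Ties are broken by independent uniform labels.

Write $1/\theta=r+f$, with $r$ an integer and $0\le f<1$. Each parent has $r$ offspring, and a uniformly random set of $fK$ parents has one more.

Let $G_i(x)$ be the probability that genome $i$ scores above $x$. For $0<\Delta\le1$, put $p=\theta(1+\Delta)$ and $q=\theta(1-\Delta)$, and assume $p\le1$. A problem has *margin* $\Delta$ if its genomes are divided into *good* and *bad* ones and, for some level $x$,
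$$G_i(x)\ge p\ \text{ for all good } i,\qquad G_i(x)\le q\ \text{ for all bad } i .$$
The level may be a (score, label) pair, so it can split an atom. The distributions are otherwise arbitrary, as is the number of genomes. Under the hypotheses of [6], any $x$ strictly between the two largest quantiles gives a positive margin, with the best genome as the only good one.

The infinite population case now has a short proof. Let $w^t$ be the good share at generation $t$. If the mass above $x$ is at most $\theta$, all of it survives, and $w^{t+1}\ge(1+\Delta)w^t$. Otherwise only mass above $x$ survives, and $1-w^{t+1}\le(1-\Delta)(1-w^t)$. In both cases the odds $(1-w^t)/w^t$ shrink by a factor of at least $1+\Delta$. Hence
$$1-w^t\le(1+\Delta)^{-t}/w^0,$$
which contains [6, Theorem 4.2].

For a finite population, let $Y_t$ be the number of good parents at generation $t$, and let
$$T_\eta=\min\{t: Y_t\ge(1-\eta)K\}.$$
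Thus $T_0$ is the time of complete takeover.

## 3. ONEUP: THE HARDEST PROBLEM

OneUp has two genomes. Each flips a coin for 2 points, which the good genome wins with probability $p$ and the bad genome with probability $q$. The bad genome then receives 1 bonus point. The margin is $\Delta$, at the level $x=3/2$.

The bonus matters whenever the number of coin winners differs from $K$. If there are too many, good winners are discarded first. If there are too few, bad losers fill the vacancies first.

For $0\le k\le K$, let $X$ be the number of good offspring of a generation with $k$ good parents. Given $X$, let $A\sim\mathrm{Bin}(X,p)$ and $B\sim\mathrm{Bin}(N-X,q)$ be independent.

**THEOREM 3.1.** (OneUp is the worst case) *On any problem with margin $\Delta$, given the past and $Y_t=k$, the next generation can be coupled with $(X,A,B)$ so that*
$$Y_{t+1}\ge\max\{\min(A,K-B),\ 0,\ K-N+X\}.\tag{1}$$
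*Equality holds on OneUp, and the right side is stochastically increasing in $k$. Consequently, for the same $N$, $K$ and $Y_0$, OneUp minimizes $\Pr(T_\eta\le t)$ for every $\eta$ and $t$.*

PROOF. Let $A'$ and $B'$ count the good and bad offspring scoring above $x$. The margin lets us couple them so that $A'\ge A$ and $B'\le B$. If $A'+B'\le K$, all these offspring survive and $Y_{t+1}\ge A$. Otherwise every survivor is among them and $Y_{t+1}\ge K-B$. Also, at most $N-X$ survivors are bad. This proves (1).

On OneUp, the ranking consists of $B$ bad, $A$ good, $N-X-B$ bad and $X-A$ good offspring, in that order. So $Y_{t+1}=\max(K-B,0)$ if $A+B\ge K$, and $Y_{t+1}=\max(A,K-N+X)$ otherwise. Both agree with the right side of (1).

For monotonicity, number the parents and call the first $k$ good. Fix the parent of each offspring, and give each offspring an independent uniform variable. Count it in $A$ if it is good and its variable is at most $p$, and in $B$ if it is bad and its variable is at most $q$. Raising $k$ can only raise $X$ and $A$ and lower $B$. By induction on $t$, any run can be coupled to stay at or above a run of OneUp. □

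## 4. FINITE POPULATION ANALYSIS

At state $k$, let $j=\min(k,K-k)$ be the size of the minority. If $k\le K/2$, set $U=A-k$ and $V=K-k-B$. If $k>K/2$, exchange these two definitions. Put
$$W=U-V=\pm(A+B-K),\qquad \xi=\min(U,V)=U-W_+ ,$$
where $W_+=\max(W,0)$. By (1), $Y_{t+1}\ge k+\xi$. We have $E[U]=\Delta j$, the gain guaranteed in an infinite population. The term $W_+$ is the loss caused by the fluctuating cutoff.

We first bound exponential moments. We have $X=rk+H$, where $H$ is hypergeometric. Hoeffding [12, Theorem 4] showed that a continuous convex function of a sample sum has no larger mean without replacement than with replacement. Hence $E[z^H]\le(1-f+fz)^k$ for $z>0$, and
$$E[e^{\beta A}]\le m(\beta)^k,\qquad m(\beta)=\big(1+p(e^\beta-1)\big)^r\big(1+fp(e^\beta-1)\big)\le e^{(1+\Delta)(e^\beta-1)}.\tag{2}$$
In the same way,
$$E[e^{\beta B}]\le e^{(K-k)(1-\Delta)(e^\beta-1)}.\tag{3}$$
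For $|\beta|\le1$ we have $e^\beta-1\le\beta+\beta^2$, so
$$E[e^{\beta U}]\le e^{j(\Delta\beta+2\beta^2)},\qquad E[e^{\beta V}]\le e^{(K-j)(\Delta\beta+2\beta^2)}.\tag{4}$$
In particular, for $0<\lambda\le\Delta/4$,
$$E[e^{-\lambda U}]\le e^{-\lambda\Delta j/2},\qquad E[e^{-\lambda V}]\le e^{-\lambda\Delta(K-j)/2}.\tag{5}$$

The following lemma turns such bounds into statements about a whole run.

**LEMMA 4.1.** (Leaving an interval) *Let $\lambda,\alpha\in(0,1]$ and $0<k_0<Y_0\le k_1\le K$. Suppose $E[e^{-\lambda\xi}]\le e^{-\lambda\alpha j}$ at every state in $(k_0,k_1)$. Let $\tau$ be the first time $Y_t$ is outside this interval. Then, on any problem with margin $\Delta$,*
$$\Pr(Y_\tau\le k_0)\le e^{-\lambda(Y_0-k_0)},\qquad \Pr(\tau>t)\le K^2(1+\kappa)^{-t},\qquad \kappa=\frac{\alpha\lambda k_0}{\lambda k_0+2}.$$

PROOF. Up to time $\tau$, $e^{-\lambda Y_t}$ is a supermartingale, which gives the first bound.

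Let $b=2/\lambda$ and $\psi(k)=(K-k)/(k+b)$ for real $k\in[0,K]$. Define $\chi$ by $\psi(k)=\chi(e^{-\lambda k})$. Then
$$\chi'(e^{-\lambda k})=\frac{(K+b)e^{\lambda k}}{\lambda(k+b)^2}$$
is positive and nondecreasing in $k$, so $\chi$ is increasing and concave. At a state $k\in(k_0,k_1)$, Jensen's inequality gives
$$E[\psi(Y_{t+1})]\le\psi(k+\alpha j)\le\psi(k)/(1+\kappa).$$
For the last inequality, if $j=k$ the denominator of $\psi$ grows by the factor $1+\alpha k/(k+b)$. If $j=K-k$, its numerator is multiplied by $1-\alpha$.

Finally, $\psi(Y_0)\le K/b$, and $\psi(Y_t)\ge1/(K-1+b)\ge1/(bK)$ when $\tau>t$. Markov's inequality gives the second bound. □

### 4.1 Large Populations: Convergence

Our first guarantee holds for all parameter values.

**THEOREM 4.2.** (Convergence in a finite population) *Let $0<\delta\le1/2$. On any problem with margin $\Delta$, if*
$$K\ge\frac{64\ln(5/\Delta)}{\Delta^2}\qquad\text{and}\qquad Y_0\ge\frac{8\ln(2/\delta)}{\Delta},$$
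*then $T_0\le\lceil13\Delta^{-1}\ln(2K^2/\delta)\rceil$ with probability at least $1-\delta$.*

PROOF. Take $\lambda=\alpha=\Delta/4$. For $0<k<K$, (5) and $e^{-\lambda\xi}\le e^{-\lambda U}+e^{-\lambda V}$ give
$$e^{\lambda\alpha j}E[e^{-\lambda\xi}]\le e^{-\Delta^2j/16}+e^{-\Delta^2(2K-3j)/16}\le e^{-\Delta^2/16}+e^{-\Delta^2K/32}\le1-\frac{\Delta^2}{17}+\frac{\Delta^2}{25}<1.$$
Apply Lemma 4.1 with $k_0=Y_0/2$ and $k_1=K$. Since $\lambda k_0\ge\ln(2/\delta)\ge1$, the lower exit has probability at most $\delta/2$, and $\kappa\ge\Delta/12$. Thus $\ln(1+\kappa)\ge\Delta/13$, and $\tau$ exceeds the stated time with probability at most $\delta/2$. □

### 4.2 One Generation: Cutoff Noise

To find the exact requirement, we weigh the gain $U$ against the loss $W_+$. Put
$$\sigma^2=1-\theta,\qquad s=\Delta\sqrt K/\sigma .$$
The quantity $s$ measures the margin in standard deviations of $W$. With $Z$ standard normal, define
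$$g(s,y)=ys-E\big[(Z-(1-2y)s)_+\big],\qquad 0\le y\le1/2.$$

For $y>0$, $g$ increases strictly in $s$ from a negative value to infinity. Let $S(y)$ be its unique zero. We have $\partial g/\partial y=s-2s\Pr(Z>(1-2y)s)>0$ for $s>0$ and $y<1/2$. So $S$ is continuous and strictly decreasing, and $S(y)\to\infty$ as $y\to0$. We set $S(0)=\infty$. Since $\ln E[(Z-z)_+]\sim-z^2/2$ as $z\to\infty$,
$$S(y)^2\sim2\ln(1/y)\qquad(y\to0).\tag{6}$$

**LEMMA 4.3.** (Size of the cutoff noise) *Fix $\theta$, and let $\Delta\to0$ and $K\to\infty$. The following hold uniformly in $k$.*

*(i) If $s\to s_0<\infty$, there is a constant $C_0$ such that, for $|a|\le1/2$,*
$$E[e^{a\xi/\sqrt K}]\le1+a\sigma g(s_0,j/K)+C_0a^2+o(1).$$

*(ii) Fix $0<\gamma\le1/20$. If $j\le\gamma K$ and $\Delta$ is small, then $\Pr(W>0)\le e^{-(1-9\gamma)s^2/2}$.*

*(iii) If $s\to\infty$, then $\Pr(W\ge\sqrt K)\ge e^{-(1+o(1))s^2/2}$.*

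PROOF. Let $\tilde X$ be the number of offspring of the $j$ minority parents. It has mean $j/\theta$ and variance $O(K)$, and $\theta\tilde X\le2j$. Given $\tilde X$, the count $A+B$ is a sum of $N$ independent Bernoulli variables, and $W$ has mean $-\Delta(K-2\theta\tilde X)$ and variance $\sigma^2K(1+O(\Delta))$.

(i) By (4), $E[e^{|U|/\sqrt K}]$ and $E[e^{|V|/\sqrt K}]$ are bounded. Taylor's theorem then gives $E[e^{a\xi/\sqrt K}]\le1+aE[\xi]/\sqrt K+C_0a^2$. Along any subsequence with $j/K\to y$, the central limit theorem shows that $W/(\sigma\sqrt K)$ converges in law to $Z-(1-2y)s_0$. The moment bounds give uniform integrability. Hence
$$\frac{E[\xi]}{\sigma\sqrt K}=\frac{\Delta j-E[W_+]}{\sigma\sqrt K}\to g(s_0,y),$$
and compactness of $[0,1/2]$ gives uniformity.

(ii) The conditional mean of $W$ is at most $-(1-4\gamma)\Delta K$. Bernstein's inequality bounds $\Pr(W>0)$ by $\exp\big(-(1-4\gamma)^2s^2/(2+O(\Delta))\big)$.

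(iii) If $k\le K/2$, then $W$ stochastically dominates $\mathrm{Bin}(N,q)-K$. Each integer in $[K+\sqrt K,K+2\sqrt K]$ is at distance $\sigma\sqrt K(s+O(1))=o(N)$ from $Nq$. By Stirling's formula, each has binomial probability $\Omega(K^{-1/2})e^{-(1+o(1))s^2/2}$. Summing gives the claim. If $k>K/2$, use $K-\mathrm{Bin}(N,p)$ and the integers in $[K-2\sqrt K,K-\sqrt K]$. □

### 4.3 Critical Populations: A Sharp Threshold

For an initial share $w$, a tolerance $\eta$ and a failure probability $\delta$, define
$$u=\max\{\Delta,\min(w,\eta)\},\qquad v=1-\theta+\theta^2f(1-f),$$
$$K^*=\max\left\{\frac{(1-\theta)S(u)^2}{\Delta^2},\ \frac{v\ln(1/\delta)}{2w\Delta}\right\}.$$

**THEOREM 4.4.** (Critical population size) *Fix a rational $\theta\in(0,1)$ and $\delta,\varepsilon\in(0,1)$. There are $\Delta_0,c,C>0$ such that the following hold for all $\Delta\le\Delta_0$, $w\in(0,1/2]$, $\eta\in[0,1/4]$ and $K=\theta N$, with $Y_0=\lfloor wK\rfloor$.*

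*(a) If $K\ge(1+\varepsilon)K^*$, then on every problem with margin $\Delta$,*
$$\Pr(T_\eta\le C\Delta^{-1}\ln K)\ge1-\delta.$$

*(b) If $1/\Delta\le K\le(1-\varepsilon)K^*$, then on OneUp,*
$$\Pr\big(T_\eta\le\exp(\Delta^{-c})\big)<1-\delta.$$

*(c) If $K\ge\Delta^{-2}$, then on OneUp, $\Pr\big(T_0\le(\ln K)/(12\Delta)\big)\le\delta$.*

The first term of $K^*$ overcomes cutoff noise, and the second protects good genomes while they are rare. For $\eta=0$ we have $u=\Delta$, and (6) gives the formula in the abstract. In that case (c) shows that the number of generations in (a) has the optimal order.

Part (b) does not depend on OneUp being discrete. Add Gaussian noise of small variance to the scores, and adjust the coins slightly to restore the margin. As the variance tends to zero, probabilities over a finite horizon converge to those of OneUp. So (b) also holds for problems that satisfy all the distributional hypotheses of [6].

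PROOF. It suffices to show that every sequence of instances with $\Delta\to0$ has a subsequence on which the claim eventually holds for some $c$ and $C$. Indeed, failure of the theorem would give a sequence of counterexamples with $\Delta\to0$, $c\to0$ and $C\to\infty$. We may therefore assume $s\to s_0\in[0,\infty]$ and $u\to u_0\in[0,1/4]$. In all three parts $K\to\infty$.

There are five steps:

1. Part (a) holds when $s_0<\infty$.
2. Part (a) holds when $s_0=\infty$.
3. Below the first term of $K^*$, cutoff noise creates a barrier.
4. Below the second term, the good genome dies out too often.
5. Complete takeover requires order $\Delta^{-1}\ln K$ generations.

Steps 3 and 4 together give (b), and Step 5 gives (c).

**1. Part (a) holds when $s_0<\infty$.**

Since $s^2\ge(1+\varepsilon)S(u)^2$, we have $u_0>0$ and $s_0>S(u_0)$. In particular, eventually $u=\min(w,\eta)$. Choose $y\in(0,u_0)$ with $s_0>S(y)$, so that $g(s_0,\cdot)\ge g(s_0,y)>0$ on $[y,1/2]$.

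Take $\lambda=a/\sqrt K$ for a small constant $a>0$. Lemma 4.3(i) gives $E[e^{-\lambda\xi}]\le1-\Omega(1)$ whenever $j\ge yK$. As $\lambda\Delta j=O(1)$, Lemma 4.1 applies with $k_0=yK$, $k_1=(1-y)K$ and some $\alpha=\Theta(\Delta)$. The lower exit has probability $e^{-\Omega(\sqrt K)}$, and $\kappa=\Omega(\Delta)$. Since $k_1\ge(1-\eta)K$, the claim follows.

**2. Part (a) holds when $s_0=\infty$.**

Fix $\gamma\in(0,1/20]$ so small that $(1-\gamma)^2(1+\varepsilon)>1$ and $(1-13\gamma)/2>1/(2+\varepsilon)$. Let
$$\rho=e^{-(1-13\gamma)s^2/2}.$$
Eventually $u\ge e^{-s^2/(2+\varepsilon)}$. This follows from (6) if $u_0=0$, and from $s\to\infty$ otherwise. The second term of $K^*$ gives
$$\Delta Y_0\ge\tfrac12(1+\varepsilon)v\ln(1/\delta)-\Delta.\tag{7}$$
If $w\ge\Delta$, then $w\ge u$. If $w<\Delta$, then $u=\Delta$ and $w=\Omega(1/(\Delta K))=\Omega(u/s^2)$. Therefore
$$\rho\le e^{-\Omega(s^2)}\min(u,w).\tag{8}$$

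*The run leaves the interior quickly.* Set $k_0=\gamma Y_0$, $k_1=(1-u)K$, $\lambda=\gamma\Delta$ and $\alpha=\Delta/4$. For $k\in(k_0,k_1)$, write $z=\lambda\alpha j=\gamma\sigma^2s^2j/(4K)$.

If $j>\gamma K$, then $z\to\infty$, and (5) gives $E[e^{-\lambda\xi}]\le2e^{-2z}\le e^{-z}$.

If $j\le\gamma K$, then Hölder's inequality, (5) and Lemma 4.3(ii) give
$$E[e^{-\lambda\xi}]\le E[e^{-\lambda U}]+E[e^{-\Delta V/4}]^{4\gamma}\Pr(W>0)^{1-4\gamma}\le e^{-2z}+\rho .$$
Since $j/K\ge\min(\gamma w/2,u)$, (8) gives $\rho=o(z)$. Since $z\le s^2/8$, we also have $\rho=o(e^{-z})$. Hence $\rho\le e^{-z}(1-e^{-z})$, and again $E[e^{-\lambda\xi}]\le e^{-z}$.

Lemma 4.1 thus applies, with $\kappa=\Omega(\Delta)$ by (7). With probability $1-o(1)$, the run leaves $(k_0,k_1)$ within $O(\Delta^{-1}\ln K)$ generations.

*The lower exit is unlikely enough.* Fix a large constant $L$. From any state at least $\max(Y_0,L/\Delta)$, Lemma 4.1 bounds the probability of the lower exit by $e^{-\gamma(1-\gamma)L}$. It remains to treat the states $k_0<k<L/\Delta$, for which $k=o(K)$.

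The function $m$ in (2) is the moment generating function of a bounded variable with mean $1+\Delta$ and variance $rp(1-p)+fp(1-fp)=v+O(\Delta)$. For $\mu=2(1-\gamma)\Delta/v$, it follows that
$$E[e^{-\mu U}]\le\exp\big(-k\mu\Delta+(v+o(1))k\mu^2/2\big)=e^{-(\gamma-o(1))k\mu\Delta}.$$
When $W\le0$ we have $Y_{t+1}\ge k+U$, so
$$E[e^{-\mu Y_{t+1}}]\le e^{-\mu k}e^{-(\gamma-o(1))k\mu\Delta}+\rho\le e^{-\mu k}.$$
The last inequality holds because $\mu k=O(1)$, $k\mu\Delta=o(1)$ and $\rho=o(k\mu\Delta)$.

By optional stopping and (7), the probability of falling to $k_0$ or below before reaching $L/\Delta$ is at most $e^{-\mu(1-\gamma)Y_0}\le\delta^{(1-\gamma)^2(1+\varepsilon)}+o(1)$. For large $L$, the total probability of the lower exit is therefore at most a constant smaller than $\delta$.

*The last bad parents disappear.* If $\eta\ge u$, the upper exit finishes the proof. Otherwise $u=\Delta$, and the number $D=K-Y$ of bad parents is at most $\Delta K$ at the upper exit.

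Follow the run for $t=\lceil2\Delta^{-1}\ln K\rceil$ further generations, abandoning it if $W>0$ occurs or $D$ exceeds $\gamma K$. The first event has probability at most $t\rho$, by Lemma 4.3(ii). This is $o(1)$ by (8), because $\ln K=2\ln(\sigma s/u)=O(s^2)$.

When $W\le0$, the next value of $D$ is at most $B$, whose mean is $(1-\Delta)D$. So $D$, set to zero once $W>0$ occurs, is a nonnegative supermartingale until it exceeds $\gamma K$. It does so with probability at most $\Delta/\gamma$. Finally, the probability that the run is not abandoned and still has a bad parent is at most $K(1-\Delta)^t\le1/K$. This completes (a).

**3. Below the first term of $K^*$, cutoff noise creates a barrier.**

From now on the problem is OneUp. Suppose $s^2\le(1-\varepsilon)S(u)^2$ along the sequence. We first find $u<y_1<y_2<1/2$, $\lambda\in(0,1]$ and a constant $c_1>0$ such that
$$E[e^{\lambda\xi}]\le1-\Delta\ \text{ for } y_1\le j/K\le y_2,\qquad \min\{y_1\sqrt K,\ \lambda(y_2-y_1)K\}\ge\Delta^{-c_1}.\tag{9}$$

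If $s_0<\infty$, then $s_0<S(u_0)$. Choose constants $u_0<y_1<y_2<1/2$ with $s_0<S(y_2)$, so that $g(s_0,\cdot)$ is negative on $[y_1,y_2]$. Lemma 4.3(i) and $K\ge1/\Delta$ give (9), with $\lambda=a/\sqrt K$ for a small constant $a>0$.

If $s_0=\infty$, then $u_0=0$. Take $y_1=e^{-(1+\varepsilon)s^2/2}$, $y_2=2y_1$ and $\lambda=1/\sqrt K$. By (6), eventually $y_1\ge u^{1-\varepsilon^2/2}\ge\Delta^{1-\varepsilon^2/2}$. Thus $y_1>u$ and $y_1\sqrt K\ge\Delta^{-\varepsilon^2/2}$.

We always have $\xi\le U$. If $W\ge\sqrt K$ and $U\ge-\sqrt K$, then $e^{\lambda U}-e^{\lambda\xi}\ge e^{-1}(1-e^{-1})>1/5$. Hence
$$E[e^{\lambda\xi}]\le E[e^{\lambda U}]-\tfrac15\Pr(W\ge\sqrt K)+\tfrac15\Pr(U<-\sqrt K).$$
For $j\le y_2K$, the first term is at most $1+O(sy_1)$ by (4). The last is $O(y_1)$ by Chebyshev's inequality, since $E[U]\ge0$ and $\mathrm{Var}(U)=O(j)$. By Lemma 4.3(iii), $\Pr(W\ge\sqrt K)/(sy_1)\to\infty$. So $E[e^{\lambda\xi}]\le1-y_1$, and (9) holds in this case too.

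Next we pass from $\xi$ to the true increment. Equality in (1) says that $Y_{t+1}-k=\max(\xi,-R)$, where
$$R=\min\{k,\ N-X-(K-k)\}\ge0 .$$
Therefore $e^{\lambda(Y_{t+1}-k)}\le e^{\lambda\xi}+\mathbf 1\{\xi<-R\}$. The second entry of $R$ is a shifted hypergeometric variable with mean $(1/\theta-1)(K-k)$. By Hoeffding's tail bound [12], there is a constant $c_2\in(0,1)$ with $\Pr(R<c_2j)\le e^{-\Omega(j)}$. By (4) with $\beta=-c_2j/(4K)$,
$$\Pr(\xi<-c_2j)\le2e^{-c_2^2j^2/(8K)}.$$
For $j\ge y_1K$, both probabilities are $o(\Delta)$ by (9). Thus
$$E[e^{\lambda(Y_{t+1}-k)}]\le1\qquad\text{whenever } y_1\le j/K\le y_2 .\tag{10}$$

Since $\min(w,\eta)\le u<y_1$, at least one of the intervals $[y_1K,y_2K]$ and $[(1-y_2)K,(1-y_1)K]$ lies between $Y_0$ and $(1-\eta)K$. Let $k_-$ and $k_+$ be its smallest and largest integers. At states $k<k_-$, monotonicity (Theorem 3.1) and (10) give $E[e^{\lambda Y_{t+1}}]\le e^{\lambda k_-}$. So until the run reaches $k_+$, the expectation of $e^{\lambda Y_t}$ grows by at most $e^{\lambda k_-}$ per generation. Markov's inequality gives
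$$\Pr(T_\eta\le t)\le(t+1)e^{-\lambda(k_+-k_-)},$$
which tends to zero for $t\le\exp(\Delta^{-c_1/2})$.

**4. Below the second term, the good genome dies out too often.**

In the remaining case of (b), $s^2>(1-\varepsilon)S(u)^2$. Then $K=\Omega(\Delta^{-2})$ and $\Delta Y_0\le\frac12(1-\varepsilon)v\ln(1/\delta)$.

Fix a large $L$, so that $Y_0<L/\Delta=o(K)$. For $0<k<L/\Delta$ we have $K-N+X<0$, and hence $Y_{t+1}\le k+U$. Moreover,
$$\mathrm{Var}(U)=\frac k\theta\,p(1-p)+p^2kf(1-f)\frac{K-k}{K-1}=(v+o(1))k .$$
Taking $\beta=\pm k^{-1/2}$ in (4) shows that $E[|U|^3]=O(k^{3/2})$.

Put $\mu=2(1+\varepsilon)\Delta/v$. Using $e^{-z}\ge1-z+z^2/2-|z|^3/6$ and $\mu\sqrt k=o(1)$, we get
$$E[e^{-\mu U}]\ge1+(\varepsilon-o(1))k\mu\Delta\ge1 .$$
So $e^{-\mu Y_t}$ is a bounded submartingale until $Y_t$ leaves $(0,L/\Delta)$. It leaves almost surely, because $A=0$ has positive probability at every state. By optional stopping, it leaves at $0$ with probability at least
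$$e^{-\mu Y_0}-e^{-\mu L/\Delta}\ge\delta^{1-\varepsilon^2}-e^{-2L/v}.$$
This exceeds $\delta$ for large $L$, and on this event $T_\eta=\infty$. This completes (b).

**5. Complete takeover requires order $\Delta^{-1}\ln K$ generations.**

Let $D_t=K-Y_t$, so that $D_0\ge K/2$ and $D_{t+1}\ge\min(B,K)$. By (3), $E[e^{-\lambda B}\mid D_t]\le e^{-(1-2\Delta)\lambda D_t}$ for $0<\lambda\le\Delta$.

Set $T=\lfloor(\ln K)/(12\Delta)\rfloor$ and $\lambda_t=\Delta(1-2\Delta)^{T-t}$. For $t<T$,
$$E[e^{-\lambda_{t+1}D_{t+1}}]\le E[e^{-\lambda_tD_t}]+e^{-\lambda_0K}.$$
It follows that $\Pr(D_T=0)\le(T+1)e^{-\lambda_0K/2}$. This tends to zero, because $T\le\sqrt K\ln K$ and $\lambda_0K\ge\Delta Ke^{-3\Delta T}\ge K^{1/4}$. □

## 5. COMPARISONS

We record three consequences of Theorem 4.4. In each, $\theta$ and $\delta<1/2$ are fixed and $\Delta\to0$.

*Partial and complete takeover.* For fixed $w$ and $\eta>0$, the critical population size is
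$$N\sim\frac{1-\theta}{\theta}\cdot\frac{S(\min(w,\eta))^2}{\Delta^2}.$$
For example, $S(0.1)\approx1.08$ and $S(0.01)\approx1.75$. Removing every bad individual replaces $S^2$ by $2\ln(1/\Delta)$. Neither threshold depends on $\delta$.

*Many genomes.* Suppose $n$ genomes start with equal shares and only one is good. The critical number of survivors for complete takeover has order $\Delta^{-2}\ln(1/\Delta)+n/\Delta$, so Theorem 4.2 is optimal up to a constant factor. To leading order, extra competitors cost nothing until $n$ reaches order $\Delta^{-1}\ln(1/\Delta)$.

*Total evaluations.* Take $w=1/2$ and the best choice of $K\ge1/\Delta$. Parts (a) to (c) together show that complete takeover with probability $1-\delta$ costs $\Theta(\Delta^{-3}\ln^2(1/\Delta))$ evaluations in the worst case. Comparing the empirical quantiles of two genomes directly needs only $O(\Delta^{-2})$.

## 6. RELATED WORK

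The closest result is the infinite population theorem of Goschin, Littman and Ackley [6]. Goschin, Weinstein and Littman [7] later showed that the cross-entropy method also optimizes a quantile. More recently, de Vries, Lawrence and Dai [4] derived the risk attitude of elite filtering in finite batches under Gaussian assumptions. We know of no earlier determination of the population size at which the quantile prediction holds for general noise.

Finite-population truncation has a long history in genetics. Robertson [16] studied the chance of fixation under artificial selection. Hill [11] gave exact one-locus transition formulas and evaluated them for normal errors. The second term of $K^*$ has the form of the classical branching-process estimate going back to Haldane [9], and related reasoning underlies gambler's-ruin population sizing [10]. Our contributions are the cutoff term and the proof that the larger of the two terms is the threshold.

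In runtime analysis, level-based methods [2] give sufficient population sizes for non-elitist algorithms, including on noisy benchmarks [3, 14]. Those results treat mutation, which ours do not. Doerr and Kötzing [5] proved growth in $O(\Delta^{-1}\log K)$ steps, and showed that order $1/\Delta$ copies protect against loss, when the next count dominates a binomial with mean $(1+\Delta)k$. Step 3 shows that a margin $\Delta$ does not supply this hypothesis, since the drift can be negative even when $K$ has order $\Delta^{-2}$.

Several of our tools are borrowed. The margin is a rescaled form of the gap used for quantile bandits [13, 15]. Seeking a least favorable instance is standard in ranking and selection [1]. The exponential drift arguments follow the method of Hajek [8].

## 7. CONCLUSIONS

Given a positive margin, truncation selection finds the best order statistic in a sufficiently large finite population, whatever the shape of the noise. OneUp is the exact worst case. For small margins and fixed $\theta$ and $\delta$, we determined the worst-case population size to its leading constant, and the time for complete takeover up to a constant factor.

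Mutation and crossover remain outside the analysis, as do problems in which some genomes fall inside the margin. It would also be useful to know how much smaller the population can be for restricted families of noise, such as additive noise, where a fluctuating cutoff need not favor the inferior genome.
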